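# ADMISSIBLE WEIGHTS IN THE (φ − C)-CONDITION AND LOSS OF COMPACTNESS BY TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** On a Banach space of dimension at least two, a continuous weight $\varphi\ge1$ yields the Mountain Pass Theorem for locally Lipschitz functionals if and only if it is complete. Such a weight can restore compactness that is lost inside a bounded set, which no Lipschitz weight can do. We show this for the subcritical Schrödinger functional. When the potential is positive and approaches, in $C^1$ and at a power rate, a $C^2$ function homogeneous of degree zero, we find exactly the levels at which some admissible weight restores compactness. One explicit weight works at all of them. As an application we obtain positive solutions, for every value of the semiclassical parameter, for a class of saddle-like potentials satisfying a pinching condition.

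**AMS (MOS) Subject Classification.** 58E05, 49J52, 35J20, 35J61

## 1. INTRODUCTION AND STATEMENTS OF RESULTS

This paper concerns the compactness condition of Kristály, Motreanu and Varga [16]. We ask which weights may be used in it, and whether a weight can restore compactness that is lost inside a bounded set.

Let $X$ be a real Banach space and $f:X\to\mathbb R$ a locally Lipschitz functional. We write $f^0$ and $\partial f$ for its generalized directional derivative and gradient (see Clarke [9]), and put $\lambda(x)=\min\{\|x^*\|:x^*\in\partial f(x)\}$. A *weight* is a continuous function $\varphi:X\to[1,\infty)$. A *path* is a continuous, piecewise $C^1$ map $\sigma:[0,T)\to X$, where $T\le\infty$. We use the following terms.

a) $f$ satisfies $(\varphi-C)_c$ if the conditions $f(x_n)\to c$ and $\varphi(x_n)\lambda(x_n)\to0$ force a subsequence of $\{x_n\}$ to converge.

b) $\varphi$ is *admissible* if the following holds for every locally Lipschitz $f$. Suppose that $f(0)\le0$, that $f\ge\alpha>0$ on a sphere $\|x\|=\rho$, and that $f(x_1)<\alpha$ for some $\|x_1\|>\rho$. Let $c$ be the mountain pass level between $0$ and $x_1$. If $f$ satisfies $(\varphi-C)_c$, then $c$ is a critical value.

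c) $\varphi$ is *complete* if every path with $\int_0^T\|\sigma'\|/\varphi(\sigma)\,dt<\infty$ has a limit as $t\to T$.

The weight $1$ is admissible by Chang [7]. Cerami's weight $1+\|x\|$ (see [5]) is admissible by Kourogenis and Papageorgiou [15], and all globally Lipschitz weights are admissible by [16]. Zhong [23] treated radial weights of faster growth. Our first result describes the whole class.

**Theorem 1.** *If $\dim X\ge2$, a weight is admissible if and only if it is complete.*

**Remark 1.** Sufficiency is essentially known, from Palais [20] and the change of metric of Corvellec [10]. The new part is necessity. It is analogous to the characterization of complete metric spaces by Ekeland's principle (see Sullivan [22]). In dimension one every weight is admissible.

All the weights listed before Theorem 1 are bounded on bounded sets, so they have no effect on bounded Palais-Smale sequences. Complete weights need not have this property, and we exploit this for the standard example of loss of compactness.

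Let $N\ge2$ and $2<p<2^*$, where $2^*=2N/(N-2)$, or $2^*=\infty$ if $N=2$. Let $V\in L^\infty(\mathbb R^N)$ with $V\ge V_0>0$. On $H=H^1(\mathbb R^N)$ we consider
$$\|u\|^2=\int(|\nabla u|^2+Vu^2),\qquad J(u)=\frac12\|u\|^2-\frac1p\int u_+^p .$$
The nonzero critical points of $J$ are the positive solutions in $H$ of $-\Delta u+Vu=u^{p-1}$.

Fix $C_0$ such that $\|u\|_p^2\le C_0^2\int(|\nabla u|^2+V_0u^2)$, and put $\delta=\frac13C_0^{-2/(p-2)}$. Let $R(u)$ be the unique $r\ge1$ for which
$$\|u\|_{L^p(|x|>r)}=\delta(1-1/r).$$
The left side is nonincreasing in $r$ and tends to zero, while the right side is strictly increasing. Hence $R$ is well defined and continuous on $H$. It measures how far from the origin the last bump of $u$ lies. We define a weight $\varphi_*$ by
$$\frac1{\varphi_*(u)}=\min\Big\{1,\ (1+\|u\|)^{p-1}\|J'(u)\|+\frac1{R(u)}\Big\}.$$

**Theorem 2.** *The weight $\varphi_*$ is complete. If $J(u_n)$ is bounded, then $\varphi_*(u_n)\|J'(u_n)\|\to0$ if and only if $R(u_n)\|J'(u_n)\|\to0$. In that case*
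$$|y_n|\,\|J'(u_n)\|\to0\quad\text{whenever } u_n(\cdot+y_n)\rightharpoonup w\ne0. \tag{1}$$

By Lemma 1 below, every minimax level of $J$ of the usual kind therefore carries a Palais-Smale sequence with the additional property (1). To turn (1) into compactness we assume:

**(V)** $V\in C^1(\mathbb R^N)$, and every sequence $r_n\to\infty$ has a subsequence along which $V(r_n\,\cdot)$ converges in $C^1_{loc}(\mathbb R^N\setminus\{0\})$.

This implies that $|x||\nabla V|$ is bounded. It holds if $V\in C^2$ and $|x||\nabla V|+|x|^2|D^2V|$ is bounded. It also follows from:

**(H)** $V\in C^1(\mathbb R^N)$, and there are $\nu\in(0,1]$ and $V_\infty\in C^2(\mathbb R^N\setminus\{0\})$, homogeneous of degree zero, such that $V-V_\infty\to0$ and $\nabla(V-V_\infty)=O(|x|^{-1-\nu})$ as $|x|\to\infty$.

Let $\Lambda$ be the interval of limit points of $V$ at infinity. Let $\Lambda_0\subset\Lambda$ be the set of levels at which $V$ violates Cerami's condition. Thus $\Lambda_0$ consists of the limits of $V(y_n)$ along sequences with $|y_n|\to\infty$ and $|y_n||\nabla V(y_n)|\to0$.

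By Gidas, Ni and Nirenberg [12] and Kwong [17], the positive solutions in $H$ of $-\Delta w+w=w^{p-1}$ are the translates of one radially decreasing function $U$, which decays exponentially with its derivatives. Let $m$ be its energy. The function $U_a=a^{1/(p-2)}U(\sqrt a\,\cdot)$ solves the equation with constant potential $a$. Its energy is $ma^\theta$, where $\theta=\frac p{p-2}-\frac N2>0$. For $I\subset(0,\infty)$ put
$$\Sigma(I)=\big\{J(u_0)+m(a_1^\theta+\dots+a_k^\theta):\ J'(u_0)=0,\ k\ge1,\ a_j\in I\big\}.$$
Our main result is the following.

**Theorem 3.** *Assume* (V).

(a) *If a weight $\varphi$ is bounded on bounded sets, then $J$ satisfies $(\varphi-C)_c$ if and only if $c\notin\Sigma(\Lambda)$.*

(b) *$J$ satisfies $(\varphi_*-C)_c$ for every $c\notin\Sigma(\Lambda_0)$.*

(c) *If* (H) *holds, then $\Lambda_0$ is the set of critical values of $V_\infty$ on $\mathbb S^{N-1}$. Moreover, for $c\in\Sigma(\Lambda_0)$ there is no admissible weight $\varphi$ for which $J$ satisfies $(\varphi-C)_c$.*

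**Remark 2.** If $V$ has no limit at infinity, $\Sigma(\Lambda)$ contains a half-line, so the classical conditions fail at all large levels. For example, let $V=2+x_1(1+|x|^2)^{-1/2}$. Every critical point satisfies $\int u^2\partial_1V=0$, and $\partial_1V>0$, so $0$ is the only critical point. Thus $(\varphi_*-C)_c$ fails only on the discrete set $\{m(i+3^\theta j): i,j\in\mathbb N_0,\ i+j\ge1\}$.

**Remark 3.** Part (a) is the classical splitting of Lions [19] and of Benci and Cerami [3]. The distinction between Palais-Smale sequences and the sequences that really obstruct deformations goes back to Bahri [2].

Local Pohozaev identities were used to locate escaping bumps by Cerami, Devillanova and Solimini [6], for exact solutions on large balls. Extra information on almost critical points has been obtained by adding dilations (Jeanjean [14]) or, in semiclassical problems, translations (Byeon and Tanaka [4], Cingolani and Tanaka [8]). Property (1) controls every bump, at every energy, with no small parameter. Weights that may grow along bounded sequences also occur in Qin and Li [21], where they compensate for a loss of regularity on a scale of spaces.

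We now give an application.

**Theorem 4.** *Assume* (V). *Let $a=\min\Lambda$ and $a<b\le2^{1/\theta}a$, and suppose that $\Lambda_0\cap(a,b)=\emptyset$. Let $\emptyset\ne M\subset O\subset\mathbb S^{N-1}$, with $M$ compact, $O$ open and $M$ not contractible in $O$. Suppose that:*

(i) *$V(r\omega)\to a$ as $r\to\infty$, uniformly for $\omega\in M$, and for some $a'>a$ one has $V(r\omega)\ge a'$ for all large $r$ and all $\omega\notin O$;*

(ii) *the mean of $V$ over every ball with center $r\omega$, where $r\ge0$ and $\omega\in M$, is at most $b$.*

*Then $-\varepsilon^2\Delta u+Vu=u^{p-1}$ has a positive solution in $H$ for every $\varepsilon>0$.*

**Remark 4.** Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{N-d}$, with $1\le d<N$, and let $a<b\le2^{1/\theta}a$. Theorem 4 covers every $V\le b$ satisfying (H) with $V_\infty=a+(b-a)|x'|^2/|x|^2$. One takes $M=\{\omega'=0\}$ and $O=\{\omega''\ne0\}$. No symmetry of $V$ is needed, and the Palais-Smale condition fails on the whole interval $[ma^\theta,mb^\theta]$ in which the proof works.

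Del Pino, Felmer and Miyagaki [11] treated saddle-like potentials with the same pinching constant (see also Alves and Ji [1]). They assume that $\varepsilon$ is small and that $V$ satisfies the Palais-Smale condition, which (V) excludes. We borrow their linking scheme.

The proofs occupy Section 2.

## 2. PROOFS

We begin with two consequences of completeness.

**Lemma 1.** *Let $\varphi$ be a complete weight and let $f$ be locally Lipschitz.*

(a) *Let $Q_0\ne\emptyset$ be a closed subset of a compact metric space $Q$, and let $\Gamma$ be the set of continuous extensions to $Q$ of $g_0\in C(Q_0,X)$. If $c=\inf_{g\in\Gamma}\max f\circ g>\max f\circ g_0$, then there is a sequence with $f(x_n)\to c$ and $\varphi(x_n)\lambda(x_n)\to0$.*

(b) *If $f$ satisfies $(\varphi-C)_c$, then every path with $f(\sigma(t))\to c$ and $\int_0^T\lambda(\sigma)\|\sigma'\|\,dt<\infty$ has a cluster point as $t\to T$.*

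**Proof.** (a) Otherwise $\varphi\lambda>\gamma>0$ on a set $\{|f-c|<3\varepsilon\}$, and we may assume $3\varepsilon<c-\max f\circ g_0$. We argue as in [16, Lemma 1]. Each $x$ in this set admits a vector $h$ with $\|h\|<\varphi(x)$ and $f^0(x;h)<-\gamma$, and both inequalities persist near $x$.

A partition of unity and a cut-off give a locally Lipschitz field $W$ on $X$ with $\|W\|\le\varphi$ and $f^0(x;W(x))\le0$. It vanishes where $|f-c|\ge2\varepsilon$, and $f^0(x;W(x))\le-\gamma$ where $|f-c|\le\varepsilon$.

A trajectory defined on a bounded interval has finite weighted length, so it has a limit and can be continued. The flow at time $2\varepsilon/\gamma$ fixes $g_0(Q_0)$ and maps $\{f\le c+\varepsilon\}$ into $\{f\le c-\varepsilon\}$. This contradicts the definition of $c$.

(b) If there is no cluster point, then $(\varphi-C)_c$ gives $\liminf_{t\to T}\varphi(\sigma)\lambda(\sigma)>0$. Hence the weighted length of $\sigma$ is finite and $\sigma$ converges, a contradiction. □

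**Proof of Theorem 1.** A complete weight is admissible by Lemma 1(a) and the lower semicontinuity of $\lambda$. Suppose now that $\varphi$ is not complete.

*Step 1: an embedded ray.* Take a path starting at $0$, of finite weighted length and with no limit. It has no cluster point, since otherwise it would cross infinitely often a small spherical shell on which $\varphi$ is bounded.

Replace it by a fine inscribed polygon. The weighted length stays finite, and the edges form a locally finite family. After subdivision at their intersections, the edges form an infinite, connected, locally finite graph. By König's lemma this graph contains a simple infinite polygonal ray starting at $0$.

Prolong the first edge slightly backwards, and round off the corners inside small disjoint balls. For some $\tau\in(0,1]$ we obtain a smooth closed embedding $\sigma:[-2\tau,\infty)\to X$ with
$$\sigma(0)=0,\qquad 1\le\|\sigma'\|\le2,\qquad \int^\infty\frac{dt}{\varphi(\sigma(t))}<\infty .$$

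*Step 2: a thin tube.* Write $X=\mathbb R\sigma'(0)\oplus\mathbb Re\oplus Z$ with $Z$ closed and $e\neq0$. Choose continuous functionals $\ell(t)\in X^*$, depending continuously on $t$, with $\ell(t)\sigma'(t)=1$. Solve
$$A'=(\sigma''\otimes\ell)A,\qquad A(0)=\mathrm{Id}.$$
Then $A(t)$ is invertible, and $A(t)\sigma'(0)=\sigma'(t)$ by uniqueness. Hence $(t,s,z)\mapsto\sigma(t)+A(t)(se+z)$ is a local $C^1$ diffeomorphism along the $t$-axis. Since $\sigma$ is a closed embedding, this map is injective on a neighborhood of the axis, by the usual tubular neighborhood argument (see Lang [18, Chapter IV]).

There are positive $C^1$ functions $r(t)$ on $[-\tau,\infty)$ with $r+|r'|$ below any prescribed positive continuous function. We can therefore choose $r$ so that
$$\Psi(t,s,z)=\sigma(t)+r(t)A(t)(se+z),\qquad t>-\tau,\quad |s|<5,\quad \|z\|<5,$$
is a $C^1$ diffeomorphism onto an open set and satisfies
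$$\|D\Psi\|\le C,\qquad\|\Psi-\sigma(t)\|\le e^{-t},\qquad\varphi(\Psi)\ge\tfrac12\varphi(\sigma(t)). \tag{2}$$

*Step 3: the functional.* Let $h(t)=\kappa\int_t^\infty dt'/\varphi(\sigma(t'))$, where $\kappa\in(0,\frac12]$ is so small that $h<\frac12$. Put
$$F(t,s,z)=\max\{1+h(t)-|s-1|,\ \ |s-1|-1,\ \ \|z\|,\ \ -3t/\tau\}.$$
The first two entries have sum $h$, so $F>0$. The set $\Psi(\{F\le2\})$ is closed in $X$, by (2) and because $\sigma$ is proper. Hence $f_0=\min\{2,F\circ\Psi^{-1}\}$, extended by $2$ outside the tube, is locally Lipschitz.

Let $x_1=\Psi(0,2,0)$. Since $f_0(0)=f_0(x_1)=h(0)$, there is $d>0$ such that $f_0<\frac12$ on $B(0,d)\cup B(x_1,d)$. Define
$$f(x)=\min\{f_0(x),\ 2\|x\|/d,\ 2\|x-x_1\|/d\}.$$
Then $f=f_0$ outside these two balls, and $f(0)=f(x_1)=0$. For small $\rho$ we have $f=2\rho/d$ on $\|x\|=\rho$.

A curve from $0$ to $x_1$ on which $f<2$ stays in the tube, so it crosses $\{s=1\}$, where $f>1$. On the other hand, one can follow $s=0$, $z=0$ up to time $t$, cross to $s=2$, and return. On this curve $f\le1+h(t)$. Thus the mountain pass level is $c=1$.

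Let $x=\Psi(t,s,z)$ satisfy $|f(x)-1|<\frac14$. Near $x$ we have $f=F\circ\Psi^{-1}$. Take $\xi=(1,\varsigma,-z)$, where $\varsigma=\operatorname{sign}(s-1)$ if $|s-1|<1$, and $\varsigma=-\operatorname{sign}(s-1)$ otherwise. Here $\operatorname{sign}0=0$.

Only entries of $F$ that exceed $\frac34$ can be active. When they are active, the four entries have generalized derivatives in the direction $\xi$ at most $h'(t)$, $-1$, $-\frac34$ and $-3$, respectively. Since $-\frac12\le h'<0$, it follows from (2) that
$$f^0(x;D\Psi\,\xi)\le h'(t)\le-\frac{\kappa}{2\varphi(x)} .$$
The vectors $D\Psi\,\xi$ are bounded, so $\varphi\lambda$ has a positive lower bound on $\{|f-1|<\frac14\}$. Therefore $(\varphi-C)_1$ holds, but $1$ is not a critical value. □

We turn to $J$. Define $\mathcal T:H\to H$ by $(-\Delta+V)\mathcal Tu=u_+^{p-1}$. Then $\nabla J=\mathrm{Id}-\mathcal T$, and
$$\|\mathcal Tu-\mathcal Tv\|\le C(\|u\|_p+\|v\|_p)^{p-2}\|u-v\|_p . \tag{3}$$
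We also have
$$\tilde J(u):=\frac{2p}{p-2}J(u)=\|u\|^2+\frac2{p-2}J'(u)u, \tag{4}$$
so Palais-Smale sequences are bounded.

The next lemma says that an almost critical point cannot acquire a distant bump through a small change.

**Lemma 2.** *Let $\{v_n\}$ be bounded in $H$, with $J'(v_n)\to0$, and let $u_n\in H$ satisfy $\|u_n-v_n\|_p\le\delta$.*

(a) *If $v_n(\cdot+y_n)\rightharpoonup w\ne0$, then $|y_n|-R(u_n)$ is bounded above.*

(b) *$R(v_n)-R(u_n)$ is bounded above.*

**Proof.** (a) Suppose that $|y_n|-R(u_n)\to\infty$ along a subsequence. We may assume that $V(\cdot+y_n)\to\tilde V\ge V_0$ weakly$^*$ in $L^\infty$. By Rellich's theorem, $-\Delta w+\tilde Vw=w_+^{p-1}$. Testing with $w$ gives $\|w\|_p^2\le C_0^2\|w\|_p^p$, that is, $\|w\|_p\ge3\delta$. But then
$$3\delta\le\liminf\|v_n\|_{L^p(|x|>R(u_n))}\le\delta+\limsup\|u_n\|_{L^p(|x|>R(u_n))}\le2\delta,$$
which is impossible.

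(b) Suppose that $R(v_n)-R(u_n)\to\infty$ along a subsequence. Then $\|v_n\|_{L^p(|x|>R(v_n))}\to\delta$. Summing the Sobolev inequality over the unit lattice cubes $Q$ that meet $\{|x|>R(v_n)\}$, we get
$$\int_{|x|>R(v_n)}|v_n|^p\le C\|v_n\|^2\sup_Q\|v_n\|_{L^p(Q)}^{p-2}.$$
Hence there are points $y_n$ with $|y_n|\ge R(v_n)-\sqrt N$ such that a subsequence of $v_n(\cdot+y_n)$ has a nonzero weak limit. This contradicts (a). □

**Proof of Theorem 2.** We have $1\le\varphi_*\le R$. On bounded sets we also have
$$\varphi_*\|J'\|\ge\frac{R\|J'\|}{1+CR\|J'\|}.$$
Together with (4), this gives the stated equivalence. Property (1) follows from Lemma 2(a) with $v_n=u_n$.

To prove completeness, consider a path of finite weighted length. If its ordinary length is finite, it converges. Suppose that its ordinary length is infinite, and parametrize it by arclength as $u(t)$, $t\ge0$. Then $\int_0^\infty dt/\varphi_*(u(t))<\infty$.

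We first show that $u(t)$ is bounded. Put
$$q=1+\|u\|,\qquad \mu=q^{2-p}(2-\|J'(u)\|)_+ .$$
Then $0\le\mu\le2$. By (3), the local Lipschitz constant of $J'$ is at most $Cq^{p-2}$, so $|\frac d{dt}\mu|\le C$ almost everywhere.

Let $G$ be the middle one of the three numbers $\|u\|^2-\mu$, $\tilde J(u)$ and $\|u\|^2+\mu$. Where $\mu=0$ we have $G=\|u\|^2+\mu$, and where $\mu>0$ we have $\|J'\|<2$. Hence $|\frac d{dt}G|\le Cq$ almost everywhere.

On the open set where $q^{p-1}\|J'\|<\min\{1,\frac{p-2}2\}$, identity (4) gives $|\tilde J-\|u\|^2|<q^{2-p}\le\mu$. There $G=\tilde J$, and $|\frac d{dt}G|\le C\|J'\|\le C/\varphi_*$. Outside this set $\varphi_*$ is bounded. Thus in both cases
$$\Big|\frac d{dt}G\Big|\le\frac{Cq}{\varphi_*}.$$
Since $\sqrt{G+3}\ge q/\sqrt2$, the function $\sqrt{G+3}$ has integrable derivative. Therefore $u(t)$ is bounded.

The function $\min\{1,\|J'(u(t))\|\}$ is now Lipschitz in $t$. It is also integrable, so $J'(u(t))\to0$. By Lemma 2(b) and the continuity of $R$, there is $C$ such that
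$$R(u(t'))\le R(u(t))+C\qquad\text{whenever }|t'-t|\le\delta/C_0 .$$
It follows that $\varphi_*(u(t))\le R(u(t))\le C(1+t)$. This contradicts the integrability of $1/\varphi_*(u(t))$. □

We need the classical splitting in the following form.

**Lemma 3.** *Assume* (V). *Let $J'(u_0)=0$ and $k\ge0$. Let $y_n^1,\dots,y_n^k$ satisfy $|y_n^j|\to\infty$, $|y_n^l-y_n^j|\to\infty$ for $l\ne j$, and $V(y_n^j)\to a_j$. Then*
$$z_n=u_0+\sum_{j=1}^kU_{a_j}(\cdot-y_n^j) \tag{5}$$
*is a Palais-Smale sequence at the level $J(u_0)+m\sum a_j^\theta$. Conversely, every Palais-Smale sequence has a subsequence of the form $z_n+o(1)$.*

**Proof.** Since $\nabla V\to0$ at infinity, $V(\cdot+y_n^j)\to a_j$ boundedly and pointwise. The interactions between the terms of (5) tend to zero, as one sees by approximating them with compactly supported functions. This proves the first assertion.

For the converse we use the profile decomposition (see Hmidi and Keraani [13]). A bounded sequence in $H$ has a subsequence, and mutually divergent translations $y_n^j$ with $y_n^0=0$, such that
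$$u_n(\cdot+y_n^j)\rightharpoonup w_j,\qquad\sum_j\|w_j\|_{H^1}^2<\infty,\qquad\lim_{k\to\infty}\limsup_{n\to\infty}\Big\|u_n-\sum_{j\le k}w_j(\cdot-y_n^j)\Big\|_p=0 .$$
For a Palais-Smale sequence, $w_0$ is a critical point of $J$. Each other nonzero $w_j$ is a translate of some $U_{a_j}$ with $a_j\ge V_0$, so there are only finitely many. After shifting the $y_n^j$ we obtain $\|u_n-z_n\|_p\to0$. Finally, by (3),
$$u_n-z_n=\nabla J(u_n)-\nabla J(z_n)+\mathcal Tu_n-\mathcal Tz_n\to0\quad\text{in }H. \qquad\square$$

The next lemma allows us to use derivatives of almost critical points as test functions.

**Lemma 4.** *If $\{u_n\}$ is bounded in $H$, there are functions $v_n\ge0$, bounded in $H^2(\mathbb R^N)$, such that*
$$\|v_n-u_n\|+\|J'(v_n)\|\le C\|J'(u_n)\|.$$

**Proof.** For any fixed $l\ge1$, the functions $v_n=\mathcal T^lu_n$ satisfy this inequality, by (3) and $\nabla J=\mathrm{Id}-\mathcal T$. It remains to choose $l$.

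Let $\Phi$ be the decaying fundamental solution of $-\Delta+V_0$. It belongs to $L^s$ whenever $0\le1-1/s<2/N$. The maximum principle gives $0\le\mathcal Tu\le\Phi*u_+^{p-1}$.

Fix $\kappa$ with $1-2/p<\kappa<2/N$. By Young's inequality, if $u_n$ is bounded in $L^q$ with $q\ge p$, then $\mathcal Tu_n$ is bounded in $L^{\tilde q}$, where
$$\frac1{\tilde q}=\Big(\frac{p-1}q-\kappa\Big)_+\le\Big(\frac1q-\big(\kappa-1+\tfrac2p\big)\Big)_+ .$$
Starting from $q=p$, we reach a bound in $L^\infty$ after finitely many steps. The $(p-1)$-th power of that iterate is bounded in $L^2$, so the next iterate is bounded in $H^2$. □

**Proof of Theorem 3.** (a) For such a weight, $(\varphi-C)_c$ is the Palais-Smale condition, because Palais-Smale sequences are bounded. The sequence (5) has a convergent subsequence only if $k=0$. Any $a_1,\dots,a_k\in\Lambda$ can be realized by mutually divergent sequences $y_n^j$. The assertion follows from Lemma 3.

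(b) Let $J(u_n)\to c$ and $\varphi_*(u_n)\|J'(u_n)\|\to0$. Along a subsequence, $u_n=z_n+o(1)$ with $z_n$ as in (5). It suffices to show that every $a_j$ lies in $\Lambda_0$, since then $c\notin\Sigma(\Lambda_0)$ forces $k=0$.

Fix $j$, put $r_n=|y_n^j|$, and take $v_n$ from Lemma 4. Then $v_n=z_n+o(1)$, and (1) gives $r_n\|J'(v_n)\|\to0$.

Passing to a subsequence, we may assume that $V_n=V(r_n\,\cdot)\to W$ in $C^1_{loc}(\mathbb R^N\setminus\{0\})$. We may also assume that each $y_n^l/r_n$ has a limit $\omega_l\in\mathbb R^N\cup\{\infty\}$. Note that $|\omega_j|=1$.

Choose $\chi\in C_c^\infty(\mathbb R^N)$ equal to $1$ near $\omega_j$, whose support contains neither $0$ nor any $\omega_l\ne\omega_j$. Put $\chi_n=\chi(\cdot/r_n)$. Integration by parts gives
$$\begin{aligned}J'(v_n)(\chi_n\partial_iv_n)={}&\int\Big[\partial_iv_n\,\nabla v_n\cdot\nabla\chi_n-\Big(\tfrac12|\nabla v_n|^2+\tfrac12Vv_n^2-\tfrac1pv_n^p\Big)\partial_i\chi_n\Big]\\&-\frac12\int\chi_n\,\partial_iV\,v_n^2 .\end{aligned} \tag{6}$$
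We multiply (6) by $r_n$ and let $n\to\infty$.

The left side tends to zero, because $\chi_n\partial_iv_n$ is bounded in $H$.

The first integral also tends to zero. Indeed, $r_n|\nabla\chi_n|\le C$, and the distance from the support of $\nabla\chi_n$ to $0$ and to all the $y_n^l$ tends to infinity. Hence the $H^1$ and $L^p$ norms of $v_n$ on this support tend to zero.

In the last integral, the factor $r_n\chi_n\partial_iV=(\chi\,\partial_iV_n)(\cdot/r_n)$ is bounded. At the points $y_n^l+\xi$, with $\xi$ fixed, it tends to $\partial_iW(\omega_j)$ if $\omega_l=\omega_j$, and to zero otherwise. It also tends to zero at every fixed point. We conclude that
$$\partial_iW(\omega_j)\sum_{l:\ \omega_l=\omega_j}\|U_{a_l}\|_2^2=0,\qquad i=1,\dots,N .$$
Therefore $|y_n^j|\nabla V(y_n^j)=\nabla V_n(y_n^j/r_n)\to\nabla W(\omega_j)=0$, and $a_j\in\Lambda_0$.

(c) The description of $\Lambda_0$ follows from $|x|\nabla V(x)-\nabla V_\infty(x/|x|)\to0$. Let
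$$c=J(u_0)+m\sum_{j=1}^kV_\infty(\omega_j)^\theta,$$
where $k\ge1$, $J'(u_0)=0$, $|\omega_j|=1$ and $\nabla V_\infty(\omega_j)=0$. For $t\ge1$ put
$$y_0=0,\quad w_0=u_0,\qquad y_j=jt\omega_j,\quad w_j=U_{V(y_j)}(\cdot-y_j),\qquad u(t)=\sum_{j=0}^kw_j .$$
This is a $C^1$ path in $H$ with bounded velocity. The centers $y_0,\dots,y_k$ are at mutual distances at least $t$. By Lemma 3, $J(u(t))\to c$ and the path has no cluster point as $t\to\infty$. Moreover,
$$J'(u(t))=\sum_{j=1}^k(V-V(y_j))w_j+\Big[\sum_{j=0}^kw_j^{p-1}-\Big(\sum_{j=0}^kw_j\Big)^{p-1}\Big]. \tag{7}$$

The $w_j$, including $u_0$, are nonnegative, uniformly bounded, and decay exponentially away from their centers. At a point whose nearest center is $y_j$, the bracket in (7) is bounded in absolute value by $C\sum_{l\ne j}w_l$, and all the other centers are at distance at least $t/2$. Hence the $L^2$ norm of the bracket is exponentially small in $t$.

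For $j\ge1$ and $|\xi|\le t/2$ we have $|\nabla V_\infty(y_j+\xi)|\le C|\xi|t^{-2}$, because $\nabla V_\infty(y_j)=0$. By (H),
$$|V(y_j+\xi)-V(y_j)|\le C(1+|\xi|^2)\,t^{-1-\nu}.$$
For $|\xi|>t/2$ the same inequality holds because $V$ is bounded and $\nu\le1$.

Thus (7) gives $\|J'(u(t))\|=O(t^{-1-\nu})$, and $\int_1^\infty\|J'(u)\|\|u'\|\,dt<\infty$. By Lemma 1(b), $(\varphi-C)_c$ fails for every complete weight. By Theorem 1, it fails for every admissible weight. □

**Proof of Theorem 4.** The hypotheses are unchanged when $V$ is replaced by $V(\varepsilon\,\cdot)$, so we may take $\varepsilon=1$. Suppose that $0$ is the only critical point of $J$. Put $c_0=ma^\theta$ and $c_1=mb^\theta\le2c_0$. Then $\Sigma(\Lambda_0)$ does not meet $(c_0,c_1)$. By Theorem 3(b), $(\varphi_*-C)_c$ holds for every $c$ in this interval.

*Step 1: the flow.* Let $P(u)=J'(u)u$ and $\mathcal N=\{u\ne0:P(u)=0\}$. On $\mathcal N$ we have $P'(u)u=-(p-2)\|u\|^2$ and $J(u)=(\frac12-\frac1p)\|u\|^2$, and $\|u\|$ is bounded away from zero. Thus $\mathcal N$ is a closed $C^2$ hypersurface.

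For $\phi\in H$, the vector $\phi-\frac{P'(u)\phi}{P'(u)u}u$ is tangent to $\mathcal N$, and $J'(u)$ takes the same value on it as on $\phi$. Hence
$$\|J'(u)\|\le C\|\nabla_{\mathcal N}J(u)\|\quad\text{on bounded subsets of }\mathcal N. \tag{8}$$
The negative gradient flow $\eta_t$ of $J|_{\mathcal N}$ is defined for all $t\ge0$, and by (8) it has no rest points. So $J$ decreases strictly along trajectories, and no trajectory has a cluster point. Also by (8), $\int_0^\infty\|J'(u)\|\|u'\|\,dt<\infty$ along each trajectory.

By Theorem 2 and Lemma 1(b), the limit level of a trajectory cannot lie in $(c_0,c_1)$. Therefore
$$\lim_{t\to\infty}J(\eta_tu)\le c_0\qquad\text{for all }u\in\mathcal N\text{ with }J(u)\le c_1. \tag{9}$$

*Step 2: low levels.* Put
$$\beta(u)=\int\frac x{|x|}|u|^p\,dx,\qquad \hat O=\{r\omega:r>0,\ \omega\in O\}.$$
We claim that for some $\tau>0$ the map $\beta$ sends $L=\{u\in\mathcal N:J(u)<c_0+\tau\}$ into $\hat O$.

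By Ekeland's principle and (8), every minimizing sequence on $\mathcal N$ is within $o(1)$ of a Palais-Smale sequence. Lemma 3 then gives $\inf_{\mathcal N}J\ge c_0$. It also shows that if $u_n\in\mathcal N$ and $J(u_n)\to c_0$, then along a subsequence
$$u_n=U_a(\cdot-y_n)+o(1),\qquad|y_n|\to\infty,\qquad V(y_n)\to a,\qquad y_n/|y_n|\to\omega .$$
Since $|x||\nabla V|$ is bounded, $V(|y_n|\omega)\to a$. By (i), $\omega\in O$. Thus $\beta(u_n)\to\|U_a\|_p^p\,\omega\in\hat O$, and the claim follows.

*Step 3: a contraction.* For $\alpha\in[a,b]$ and $y\in\mathbb R^N$, let $g(\alpha,y)$ be the positive multiple of $U_\alpha(\cdot-y)$ that lies on $\mathcal N$. Then $J(g(\alpha,y))=E(\alpha,\bar V(\alpha,y))$, where
$$\bar V(\alpha,y)=\frac{\int V(y+\cdot)\,U_\alpha^2}{\int U_\alpha^2},\qquad E(\alpha,s)=\Big(\frac12-\frac1p\Big)\Big(\frac{\|\nabla U_\alpha\|_2^2+s\|U_\alpha\|_2^2}{\|U_\alpha\|_p^2}\Big)^{\frac p{p-2}} .$$
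The function $E$ is strictly increasing in $s$, and $E(\alpha,\alpha)=m\alpha^\theta$. In particular, $E(a,a)=c_0$ and $\max_\alpha E(\alpha,a)<c_1$.

By (i), $\bar V(\alpha,r\omega)\to a$ as $r\to\infty$, uniformly in $\alpha\in[a,b]$ and $\omega\in M$. We may therefore fix $r$ so large that the following hold. The map $g_0(\omega)=g(a,r\omega)$ sends $M$ into $L$. The map $\beta\circ g_0$ is linearly homotopic in $\hat O$ to the inclusion of $M$. Finally, $J(g(\alpha,r\omega))\le c_1$ for all $\alpha\in[a,b]$ and $\omega\in M$.

The function $U_b^2$ is a superposition of indicator functions of balls centered at $0$. Hence (ii) gives $\bar V(b,s\omega)\le b$, and so $J(g(b,s\omega))\le c_1$, for all $s\ge0$ and $\omega\in M$.

Raising $\alpha$ from $a$ to $b$, and then lowering $s$ from $r$ to $0$, we obtain a null-homotopy of $g_0$ in $\{u\in\mathcal N:J(u)\le c_1\}$. Its image is compact, so by (9) some $\eta_t$ maps it into $L$. Since $L$ is positively invariant, $g_0$ is null-homotopic in $L$. Composing with $\beta/|\beta|$, we find that $M$ is contractible in $O$. This contradiction proves the theorem. □
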